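\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem (VIP)}
\newtheorem{algo}{Algorithm}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\fix}{Fix}

\title{A Short Convergence Proof for the Sequential Constraint Method over the
Intersection of Fixed Point Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong convergence theorem of
Prangprakhon, Nimana and Petrot for the sequential constraint method with summable
errors. It rests on one estimate: eventually, each exact step either lands in a
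prescribed ball around the solution or contracts the distance to the solution. The
proof needs no preliminary bound on the iterates, no division into cases, and neither
Xu's lemma nor Maing\'e's.

\medskip
\noindent\textbf{Key words:} Common fixed point; Firmly nonexpansive operator; Hybrid
steepest descent method; Strong convergence; Variational inequality.
\end{abstract}

\section{Introduction}

A system of convex constraints in a real Hilbert space $\Hi$ can often be encoded by
firmly nonexpansive operators $T_1,\dots,T_m$, so that the feasible set is
\[
C:=\bigcap_{i=1}^m\fix T_i .
\]
To single out one feasible point, one chooses a strongly monotone, Lipschitz continuous
operator $F$ and asks for $\bar u\in C$ with
\begin{equation}\label{vip}
\langle F(\bar u),z-\bar u\rangle\ge0\qquad\forall z\in C .
\end{equation}
The choice $F=\Id$, for example, selects the feasible point of least norm.

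The standard tool for \eqref{vip} is Yamada's hybrid steepest descent method
\cite{Y01}, which extends Halpern's iteration \cite{H67}. Error-free versions with step
sizes that merely tend to zero and have a divergent sum were studied in
\cite{YO04,H06,CZ13,AK14,C15}, and Aoyama and Kimura \cite{AK11} reduced the
convergence of the method to that of Halpern's iteration. Prangprakhon, Nimana and
Petrot \cite{PNP20} introduced the \emph{sequential constraint method}, a relaxed
version which allows an error in every evaluation of every $T_i$. Their main theorem
states that it converges strongly to $\bar u$ when the errors are summable.

The usual proof of such a theorem, which is also the one in \cite{PNP20}, has several
stages. One shows that the iterates $x^n$ are bounded, derives two recursive
inequalities for $\|x^n-\bar u\|^2$, distinguishes whether or not this sequence is
eventually decreasing, and applies Xu's lemma \cite{X02} in one case and Maing\'e's
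index construction \cite{M08} in the other. The lemmas of Saejung and Yotkaew
\cite{SY12} and of He and Yang \cite{HY13} shorten the presentation by moving the case
analysis into a statement about real sequences; see \cite[Lemma~3.1]{BGBS26} for a
recent lemma of a similar kind. The shortest earlier route that we know uses a device
which, to our knowledge, goes back to Maing\'e and M\u{a}ru\c{s}ter \cite{MM11}. There
the residual is divided by the step size and absorbed into the perturbation term of
Xu's lemma. This removes the cases. It still requires the bound on the iterates, the
recursion for the squared distance, an analysis of the upper limit of the perturbation,
and Xu's lemma itself.

In this paper we show instead that there is $c>0$ such that, for every $r>0$,
\begin{equation}\label{idea}
\|x^{n+1}-\bar u\|\le\max\{r,\,(1-c\beta_n)\|x^n-\bar u\|\}+E_n
\qquad\text{for all large }n,
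\end{equation}
where $\beta_n$ is the step size and $E_n$ bounds the error made in step $n$. The
theorem follows by iterating \eqref{idea}. The estimate itself comes from one
application of the Cauchy--Schwarz inequality, one of the triangle inequality, and one
weak limit. The same lines prove the theorem under weaker conditions on the relaxation
parameters than those of \cite{PNP20}.

Sect.~2 recalls two standard facts, with their proofs, and Sect.~3 states the problem.
Sect.~4 contains the algorithm and the theorem. The key estimate is proved in
Subsect.~4.1 and the theorem in Subsect.~4.2.

\section{Preliminaries}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence in $\Hi$. Let
$0<\eta\le\kappa$. An operator $F:\Hi\to\Hi$ is \emph{$\eta$-strongly monotone} and
\emph{$\kappa$-Lipschitz continuous} if, for all $x,y\in\Hi$,
\[
\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2
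\quad\text{and}\quad
\|F(x)-F(y)\|\le\kappa\|x-y\| .
\]
The following contraction property is classical; see \cite{Y01}.

\begin{proposition}\label{contraction}
Let $F$ be as above, let $\mu\in(0,2\eta/\kappa^2)$, and put
$\tau:=1-\sqrt{1-2\mu\eta+\mu^2\kappa^2}\in(0,1]$. For every $\beta\in(0,1]$, the
operator $\Id-\mu\beta F$ is $(1-\tau\beta)$-Lipschitz continuous.
\end{proposition}

\begin{proof}
Expanding the square gives
$\|x-y-\mu(F(x)-F(y))\|^2\le(1-\tau)^2\|x-y\|^2$. Now use
$\Id-\mu\beta F=(1-\beta)\Id+\beta(\Id-\mu F)$.
\end{proof}

An operator $U:\Hi\to\Hi$ is \emph{firmly nonexpansive} if
$\|Ux-Uy\|^2\le\langle Ux-Uy,x-y\rangle$ for all $x,y\in\Hi$. We use two textbook
properties of such operators \cite{BC17,C12}, the second being a case of the
demi-closedness principle.

\begin{fact}\label{fne}
Let $U$ be firmly nonexpansive and put $A:=\Id-U$.
\begin{itemize}
\item[(i)] $\|Ux-Uy\|^2+\|Ax-Ay\|^2\le\|x-y\|^2$ for all $x,y\in\Hi$. In particular,
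$U$ is nonexpansive.
\item[(ii)] If $v^k\rightharpoonup z$ and $Av^k\to0$, then $Uz=z$.
\end{itemize}
\end{fact}

\begin{proof}
The definition says that $\langle Ux-Uy,Ax-Ay\rangle\ge0$. Since these two vectors add
up to $x-y$, we get (i), and also $\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle$. Taking
$x=v^k$ and $y=z$ in the last inequality and letting $k\to\infty$ gives
$\|Az\|^2\le0$.
\end{proof}

\section{Problem Statement}

The setting is that of \cite{PNP20}.

\begin{problem}
Suppose that
\begin{itemize}
\item[(i)] $T_1,\dots,T_m:\Hi\to\Hi$ are firmly nonexpansive and
$C=\bigcap_{i=1}^m\fix T_i$ is nonempty;
\item[(ii)] $F:\Hi\to\Hi$ is $\eta$-strongly monotone and $\kappa$-Lipschitz
continuous, where $0<\eta\le\kappa$.
\end{itemize}
Find $\bar u\in C$ satisfying \eqref{vip}.
\end{problem}

\begin{remark}
As is well known, there is exactly one solution. Indeed, $C$ is closed and convex
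because each $T_i$ is nonexpansive. If $P_C$ is the metric projection onto $C$ and
$\mu\in(0,2\eta/\kappa^2)$, then the solutions are the fixed points of
$P_C(\Id-\mu F)$, and this operator is a contraction by
Proposition~\ref{contraction}.
\end{remark}

\section{Algorithm and its Convergence Analysis}

We recall the method and then state the theorem.

\begin{algo}[Sequential constraint method \cite{PNP20}]\label{scm}
Fix $x^1\in\Hi$, a number $\mu>0$, and positive sequences
$\{\beta_n\}_{n=1}^\infty$ and $\{\lambda_n\}_{n=1}^\infty$. For $n\ge1$, with errors
$e_1^n,\dots,e_m^n\in\Hi$, compute
\begin{align*}
\varphi_0^n&:=x^n-\mu\beta_nF(x^n),\\
\varphi_i^n&:=T_i\varphi_{i-1}^n+e_i^n,\qquad i=1,\dots,m,\\
x^{n+1}&:=(1-\lambda_n)\varphi_0^n+\lambda_n\varphi_m^n .
\end{align*}
\end{algo}

\begin{theorem}\label{main}
Let $\mu\in(0,2\eta/\kappa^2)$ and $\beta_n,\lambda_n\in(0,1]$ for all $n$. Suppose that
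\begin{equation}\label{hyp}
\frac{\beta_n}{\lambda_n}\to0,\qquad
\sum_{n=1}^\infty\beta_n=+\infty,\qquad
\sum_{n=1}^\infty\lambda_n\|e_i^n\|<+\infty\quad(i=1,\dots,m).
\end{equation}
Then the iterates $x^n$ of Algorithm~\ref{scm} converge in norm to the solution
$\bar u$ of Problem {\bf(VIP)}.
\end{theorem}

\begin{remark}
The main theorem of \cite{PNP20} has the same conclusion and the same range of $\mu$.
It assumes that $\beta_n\in(0,1]$, $\beta_n\to0$, $\sum_n\beta_n=+\infty$,
$\lambda_n\in[\varepsilon,1-\varepsilon]$ for some $\varepsilon\in(0,1/2]$, and
$\sum_n\|e_i^n\|<+\infty$ for each $i$. These assumptions imply \eqref{hyp}, so
Theorem~\ref{main} contains that theorem in full.
\end{remark}

\subsection{Preliminary Convergence Results}

From now on the hypotheses of Theorem~\ref{main} are in force, and \emph{we place the
origin at the solution}. That is, we replace $T_i$ by $T_i(\cdot+\bar u)-\bar u$ and
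$F$ by $F(\cdot+\bar u)$, and subtract $\bar u$ from every $x^n$ and $\varphi_i^n$.
This preserves the hypotheses and the algorithm. Thus $\bar u=0$, $T_i0=0$ for all
$i$, and the vector $g:=\mu F(0)$ satisfies
\begin{equation}\label{normal}
\langle g,z\rangle\ge0\qquad\forall z\in C .
\end{equation}

Put $S_0:=\Id$, $S_i:=T_i\cdots T_1$ and $T:=S_m$. Applying Fact~\ref{fne}(i) to $T_i$
at the points $S_{i-1}y$ and $0$, and summing over $i$, we obtain
\begin{equation}\label{tele}
\sum_{i=1}^m\|S_iy-S_{i-1}y\|^2\le\|y\|^2-\|Ty\|^2\qquad\forall y\in\Hi .
\end{equation}
In particular, $\|Ty\|\le\|y\|$. The first lemma is a standard consequence of
\eqref{tele}; compare \cite{BR77,C12,PNP20}.

\begin{lemma}\label{weak}
If $y^k\rightharpoonup z$ and $\|y^k\|-\|Ty^k\|\to0$, then $z\in C$.
\end{lemma}

\begin{proof}
The sequence is bounded, so $\|y^k\|^2-\|Ty^k\|^2\to0$. By \eqref{tele},
$S_iy^k-S_{i-1}y^k\to0$ for every $i$. Hence, for every $i$, we have
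$S_{i-1}y^k\rightharpoonup z$ and $(\Id-T_i)S_{i-1}y^k\to0$, and Fact~\ref{fne}(ii)
gives $T_iz=z$.
\end{proof}

Now write
\[
c:=\tau/2\in(0,1/2],\qquad y^n:=\varphi_0^n,\qquad
w^n:=(1-\lambda_n)y^n+\lambda_nTy^n .
\]
Thus $w^n$ is the point that step $n$ would produce from $x^n$ if it made no errors.
By convexity of the norm,
\begin{equation}\label{gain}
0\le\lambda_n\bigl(\|y^n\|-\|Ty^n\|\bigr)\le\|y^n\|-\|w^n\| .
\end{equation}
The next lemma is the key estimate.

\begin{lemma}\label{key}
Let $r>0$. For all sufficiently large $n$,
\[
\|w^n\|\le\max\{r,\,(1-c\beta_n)\|x^n\|\}.
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails for all $n$ in an infinite set $J$, and let
$n\in J$. Then $\|y^n\|\ge\|w^n\|>r$ by \eqref{gain}. Proposition~\ref{contraction},
applied at the points $x^n$ and $0$, gives
\begin{equation}\label{bad}
\|y^n+\beta_ng\|\le(1-2c\beta_n)\|x^n\|\le(1-c\beta_n)^2\|x^n\|
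\le(1-c\beta_n)\|w^n\| .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{bad}, we have
$\langle y^n+\beta_ng,y^n\rangle\le(1-c\beta_n)\|y^n\|^2$, and therefore
\begin{equation}\label{ball}
\langle g,y^n\rangle\le-c\|y^n\|^2\le-cr^2 .
\end{equation}
By \eqref{gain}, \eqref{bad} and the triangle inequality,
\begin{equation}\label{small}
0\le\|y^n\|-\|Ty^n\|\le\frac{\|y^n\|-\|y^n+\beta_ng\|}{\lambda_n}
\le\frac{\beta_n}{\lambda_n}\|g\| .
\end{equation}

The first inequality in \eqref{ball} forces $\|y^n\|\le\|g\|/c$, so a subsequence of
$\{y^n\}_{n\in J}$ converges weakly to some $z$. Since $\beta_n/\lambda_n\to0$,
inequality \eqref{small} and Lemma~\ref{weak} give $z\in C$. But \eqref{ball} gives
$\langle g,z\rangle\le-cr^2<0$, which contradicts \eqref{normal}.
\end{proof}

\subsection{Convergence Proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Each $T_i$ is nonexpansive, so
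$\|\varphi_i^n-S_iy^n\|\le\|\varphi_{i-1}^n-S_{i-1}y^n\|+\|e_i^n\|$. Hence
\[
\|x^{n+1}-w^n\|=\lambda_n\|\varphi_m^n-Ty^n\|
\le\lambda_n\sum_{i=1}^m\|e_i^n\|=:E_n,
\]
and $\sum_nE_n<+\infty$ by \eqref{hyp}.

Let $r>0$. By Lemma~\ref{key}, we can choose $N$ such that $\sum_{k\ge N}E_k\le r$ and
\[
\|x^{n+1}\|\le\max\{r,\,(1-c\beta_n)\|x^n\|\}+E_n\qquad\forall n\ge N .
\]
Since $0<1-c\beta_n<1$, induction on $n$ gives
\[
\|x^n\|\le\max\Bigl\{r,\ \|x^N\|\prod_{k=N}^{n-1}(1-c\beta_k)\Bigr\}
+\sum_{k=N}^{n-1}E_k\qquad\forall n\ge N .
\]
The product tends to $0$ because $\sum_k\beta_k=+\infty$. Therefore
$\limsup_{n\to\infty}\|x^n\|\le2r$. As $r>0$ was arbitrary, $x^n\to0=\bar u$.
\end{proof}

\begin{remark}
We compare the argument and its hypotheses with earlier ones.
\begin{itemize}
\item[(i)] The usual boundedness step disappears because of \eqref{ball}. At an index
where the key estimate fails, $y^n$ lies in the set
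$\{y:\langle g,y\rangle\le-c\|y\|^2\}$. This is a fixed closed ball which meets $C$
only at the solution, and weak compactness is needed only at such indices.

\item[(ii)] Lemma~\ref{key} does not use how $x^n$ was produced, so the errors play no
part in it. In the two-case argument they need extra care, since summable errors need
not be $o(\beta_n)$. Case~2 of the proof in \cite{PNP20} uses, in the notation of that
paper, the bound
$\beta_{\nu(n)}(\delta_{\nu(n)}-a_{\nu(n)})\le\delta_{\nu(n)}-a_{\nu(n)}$. For
$\beta_{\nu(n)}<1$ this requires $\delta_{\nu(n)}\ge a_{\nu(n)}$, which is not
established there when errors are present. The proof above has no such step.

\item[(iii)] Two ideas used here have precedents. That the decrease produced by $T$
eventually outweighs a vanishing step underlies the work of Yamada and Ogura
\cite{YO04} and of Cegielski and Zalas \cite{CZ13}. They apply it to the distance from
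$C$, under shrinking assumptions that a firmly nonexpansive operator need not satisfy
in infinite dimensions. Deducing convergence from a decrease outside every small ball
is also a familiar device; see, for example, \cite[Lemma~3.4]{KP19}. Our contribution
is Lemma~\ref{key} with its proof, which makes that device directly available for
Problem {\bf(VIP)}.

\item[(iv)] Theorem~\ref{main} allows $\lambda_n=1$ as well as $\lambda_n\to0$. In this
generality, $\beta_n/\lambda_n\to0$ cannot be weakened to $\beta_n\to0$. Take
$\Hi=\mathbb R$, $m=1$, $T_1=0$, $F(x)=x-1$, $\mu=1$, $\beta_n=\lambda_n=1/(n+1)$,
$x^1=0$ and no errors. Then $x^n=(n-1)/(2n)\to1/2$, whereas $\bar u=0$.
\end{itemize}
\end{remark}

\section{Conclusion}

The strong convergence of the sequential constraint method follows from the single
estimate \eqref{idea} for the distance to the solution. This estimate replaces the
boundedness lemma, the recursions for the squared distance and the lemmas on real
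sequences used in earlier proofs. It yields the theorem of \cite{PNP20} in full, with a
wider range of relaxation parameters.

\begin{thebibliography}{99}

\bibitem{AK11} Aoyama, K., Kimura, Y.: A note on the hybrid steepest descent methods.
arXiv:1101.0881 (2011)

\bibitem{AK14} Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence
of quasinonexpansive mappings. Fixed Point Theory Appl. \textbf{2014}:17 (2014)

\bibitem{BGBS26} Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator
designs for Halpern iterations with explicit rates under H\"older error bounds.
arXiv:2601.14451 (2026)

\bibitem{BC17} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator
Theory in Hilbert Spaces, 2nd edn. Springer (2017)

\bibitem{BR77} Bruck, R.E., Reich, S.: Nonexpansive projections and resolvents of
accretive operators in Banach spaces. Houston J. Math. \textbf{3}, 459--470 (1977)

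\bibitem{C12} Cegielski, A.: Iterative Methods for Fixed Point Problems in Hilbert
Spaces. Lecture Notes in Mathematics 2057, Springer (2012)

\bibitem{C15} Cegielski, A.: Application of quasi-nonexpansive operators to an
iterative method for variational inequality. SIAM J. Optim. \textbf{25}, 2165--2181
(2015)

\bibitem{CZ13} Cegielski, A., Zalas, R.: Methods for variational inequality problem
over the intersection of fixed point sets of quasi-nonexpansive operators. Numer.
Funct. Anal. Optim. \textbf{34}, 255--283 (2013)

\bibitem{H67} Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc.
\textbf{73}, 957--961 (1967)

\bibitem{HY13} He, S., Yang, C.: Solving the variational inequality problem defined on
intersection of finite level sets. Abstr. Appl. Anal. \textbf{2013}, Article ID 942315
(2013)

\bibitem{H06} Hirstoaga, S.A.: Iterative selection methods for common fixed point
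problems. J. Math. Anal. Appl. \textbf{324}, 1020--1035 (2006)

\bibitem{KP19} Kohlenbach, U., Powell, T.: Rates of convergence for iterative solutions
of equations involving set-valued accretive operators. arXiv:1908.06734 (2019)

\bibitem{M08} Maing\'e, P.-E.: Strong convergence of projected subgradient methods for
nonsmooth and nonstrictly convex minimization. Set-Valued Anal. \textbf{16}, 899--912
(2008)

\bibitem{MM11} Maing\'e, P.-E., M\u{a}ru\c{s}ter, \c{S}.: Convergence in norm of
modified Krasnoselski--Mann iterations for fixed points of demicontractive mappings.
Appl. Math. Comput. \textbf{217}, 9864--9874 (2011)

\bibitem{PNP20} Prangprakhon, M., Nimana, N., Petrot, N.: A sequential constraint
method for solving variational inequality over the intersection of fixed point sets.
arXiv:2001.10658 (2020)

\bibitem{SY12} Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly
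monotone operators in Banach spaces. Nonlinear Anal. \textbf{75}, 742--750 (2012)

\bibitem{X02} Xu, H.-K.: Iterative algorithms for nonlinear operators. J. London Math.
Soc. \textbf{66}, 240--256 (2002)

\bibitem{Y01} Yamada, I.: The hybrid steepest descent method for the variational
inequality problem over the intersection of fixed point sets of nonexpansive mappings.
In: Butnariu, D., Censor, Y., Reich, S. (eds.) Inherently Parallel Algorithms in
Feasibility and Optimization and their Applications, pp. 473--504. Elsevier, Amsterdam
(2001)

\bibitem{YO04} Yamada, I., Ogura, N.: Hybrid steepest descent method for variational
inequality problem over the fixed point set of certain quasi-nonexpansive mappings.
Numer. Funct. Anal. Optim. \textbf{25}, 619--655 (2004)

\end{thebibliography}
\end{document}
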